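# Identifying Nonlinearly Mixed Concepts with Orthogonal Smoothed Attributions

Claude

*Autonomous unpublished manuscript*

Attribution-based concept discovery de-mixes an encoder until its components have orthogonal or disjoint attribution maps. The existing guarantees concern plain gradients, while the method is run with SmoothGrad. We ask what the smoothed criterion says about the encoder. For every ReLU network, and for every Lipschitz network whose input is clipped to the pixel range, we give a complete answer. Two components have orthogonal SmoothGrad maps on the data if and only if they read fixed, mutually orthogonal subspaces of the input. This holds for any single nondegenerate Gaussian noise, and the data may lie on a generic manifold of any positive dimension. Under clipping, orthogonal and disjoint attributions become the same criterion. We deduce that smoothed orthogonality determines the concepts even under nonlinear de-mixing, exactly when at most one concept is a strictly monotone function of a linear form. In the linear case, three noisy images decide whether a solution exists.

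## 1 Introduction

Post-hoc concept discovery takes a trained encoder $f$ and searches its embedding space for interpretable components. Leemann et al. [1] proposed to choose the de-mixing matrix $H$ so that the components of $Hf$ have *disjoint attributions* (DA) or, more weakly, *orthogonal attributions* (OA). With gradients as attributions, they showed that DA identifies the components under suitable assumptions, whereas OA can leave a rotation undetermined.

They then allowed any homogeneous attribution method in place of the gradient, including integrated gradients (IG) [4] and SmoothGrad (SG) [3]. SG is the default in their experiments. Homogeneity keeps the optimization cheap, but says nothing about its solutions. This raises a question: **which encoders have orthogonal smoothed attributions, and what does this property identify?**

Orthogonality of two attribution maps is one scalar equation per image, and the maps may change freely from image to image. One might therefore expect many solutions. We show that, after Gaussian smoothing, the only solutions are encoders whose components read orthogonal parts of the input, with the same parts for every image.

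We contribute four results. (1) We characterize the ReLU and clipped encoders with orthogonal SG attributions. (2) We give a necessary and sufficient condition for this criterion to identify concepts under nonlinear de-mixing. (3) For clipped encoders, we show that the criterion is stable, whereas any encoder can be made to satisfy the gradient criteria by an arbitrarily small change. (4) We solve the linear problem, including existence, from three images.

## 2 Related work

**Post-hoc identifiability.** The closest result is in the published version [2] of [1]. There, gradient orthogonality identifies a *linear* de-mixing under three assumptions: the generator has independent mechanisms, the encoder is faithful to it, and the gradient norms have non-equal magnitude ratios (NEMR). We study a different attribution method, for which we characterize solvability, allow nonlinear de-mixing, and derive NEMR instead of assuming it. Zheng et al. [9] use Jacobian sparsity to remove the remaining rotation from a linearly identified representation.

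**Functional constraints on generators.** Nonlinear identifiability has been studied for generators with orthogonal Jacobian columns [5, 6], and for generators with disjoint or sparsely overlapping mechanisms [7, 8]. These works constrain a decoder. Our criterion involves only the encoder. It needs no irreducibility condition, and the latent support need not be a product.

**Attribution methods.** SG is the gradient of the Gaussian-smoothed model, a fact used to study its robustness [10]. Explanations can be manipulated by changing a model away from the data [11]. We know of no earlier description of the models with orthogonal SG maps. Appendix A credits the mathematical ideas we use.

## 3 Identifiability with smoothed attributions

We first fix the setting (Sec. 3.1) and show that the choice of attribution changes the solution (Sec. 3.2). We then characterize the smoothed criterion (Sec. 3.3) and derive identifiability (Sec. 3.4).

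### 3.1 Problem formalization

A generator $g:\mathcal Z\to\mathbb R^L$ turns component scores $z\in\mathcal Z\subset\mathbb R^K$ into images. The set $\mathcal X$ of possible images is $g(\mathcal Z)$, or a larger set if there is pixel noise. An encoder is a Lipschitz map $f=(f_1,\dots,f_K):\mathbb R^L\to\mathbb R^K$. Fix a positive definite matrix $\Sigma$ and put
$$\mathrm{SG}(f_k,x)=\mathbb E_{\epsilon\sim\mathcal N(0,\Sigma)}\big[\nabla f_k(x+\epsilon)\big].$$
We say that $f$ has **SG-OA** on $\mathcal X$ if $\mathrm{SG}(f_j,x)\cdot\mathrm{SG}(f_k,x)=0$ for all $j\ne k$ and $x\in\mathcal X$. As in [1], $P$ denotes a permutation matrix and $S$ an invertible diagonal matrix.

**Definition 3.1 (Tame encoder).** Let $\kappa(t)=\max(-1,\min(1,t))$. A map is *saturating* if it has the form
$$x\mapsto\psi\big(\kappa(a_1\cdot x),\dots,\kappa(a_m\cdot x)\big)\tag{1}$$
with $a_i\in\mathbb R^L$ and $\psi$ bounded and Borel. An encoder is *tame* if its Jacobian agrees almost everywhere with a saturating map.

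**Definition 3.2 (Thick data).** A set $\mathcal X\subset\mathbb R^L$ is *thick* if zero is the only entire function $\Phi$ on $\mathbb C^L$ that vanishes on $\mathcal X$ and satisfies $|\Phi(w)|\le ce^{c|w|^2}$ for some $c$.

We call an encoder *clipped* if $f=f\circ\mathrm{clip}$, where $\mathrm{clip}$ clamps every pixel to $[0,1]$.

**Lemma 3.1 (Scope).**

1. Continuous piecewise affine encoders with finitely many pieces are tame. So are all clipped encoders, and all linear combinations of tame encoders.
2. Every set of positive Lebesgue measure is thick. For all $K,L\ge1$ and $0\le m<\infty$, the image of a Baire-generic $g\in C^m([0,1]^K,\mathbb R^L)$ is thick.

The proof is in Appendix B.1. Part 1 covers ReLU networks of any depth, with convolutions, max-pooling and skip connections. It also covers every Lipschitz architecture placed after a clipping layer. Part 2 covers images with full-dimensional noise, and generic noiseless data with $L\gg K$.

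**Definition 3.3 (Split encoder).** The *receptive space* $V(f_k)$ is the orthogonal complement of
$$\{v: f_k(x+sv)=f_k(x)\text{ for all }x\in\mathbb R^L,\ s\in\mathbb R\}.$$
The encoder $f$ is *split* if $V(f_1),\dots,V(f_K)$ are mutually orthogonal.

Thus $f_k(x)$ depends only on the orthogonal projection of $x$ onto $V(f_k)$.

### 3.2 Homogeneous attributions are not interchangeable

Let $g(z)=z$ on $\mathcal Z=(\frac12,1)\times(0,\frac12)$, and let
$$f(x)=\big(\max(x_1,x_2),\ \min(x_1,x_2)\big).$$
The generator has disjoint mechanisms, and $f\circ g$ is the identity. The three attribution methods give three different answers to the OA problem.

- **Gradients.** The attribution matrix on the data is $I$, so every rotation $H$ is a solution.
- **IG with baseline $0$.** The attribution matrix is $\mathrm{diag}(x)$, so the solutions are $H=PS$.
- **SG.** The encoder $(f_1+f_2,\,f_1-f_2)=(x_1+x_2,\,|x_1-x_2|)$ is a solution. By Theorem 4.1, it is the only one up to $PS$.

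So IG and SG both give unique solutions, which differ by a rotation of $45^\circ$. The SG solution is the one that is split.

### 3.3 Smoothed orthogonality splits the encoder

**Theorem 3.1 (Rigidity).** *Let $f$ be tame and $\mathcal X$ thick. Then $f$ has SG-OA on $\mathcal X$ if and only if $f$ is split. If $f$ is clipped, this holds if and only if its components depend on pairwise disjoint sets of pixels.*

**Proof idea.** We extend the smoothed components to complex images. In imaginary directions, their growth is governed by convex functions $q_1,q_2$. The orthogonality relation passes to these growth rates as $\nabla q_1\cdot\nabla q_2=0$, and convexity then forces a splitting. The encoder itself need not be convex in any sense. Appendices B.2 and B.3 give the details.

In particular, SG-OA for one covariance implies SG-OA for every covariance and every input. For clipped encoders, positive and negative pixel products can never cancel on all of $\mathcal X$ unless each product is zero. The smoothed versions of OA and DA then coincide.

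Applying the theorem to $(\varphi+\varphi')/2$ and $(\varphi-\varphi')/2$ shows how much information the *length* of an SG map carries.

**Corollary 3.1 (Attribution norms).** *Two tame scalar functions satisfy $|\mathrm{SG}(\varphi,x)|=|\mathrm{SG}(\varphi',x)|$ on a thick set if and only if $\varphi=u+v$ and $\varphi'=u-v$ with $V(u)\perp V(v)$.*

Hence a ReLU network that is not a sum of two nonconstant functions of orthogonal subspaces is determined by these lengths, up to a sign and an additive constant.

The theorem also shows what remains of the transfer from generators to encoders in [1]. Call $f^*$ *lazy* if it is differentiable on $g(\mathcal Z)$ and the rows of $J_{f^*}(g(z))$ lie in the column space of $J_g(z)$. This is the property that [1] derives from minimal total variation and that [2] includes in faithfulness.

**Corollary 3.2 (Smoothed transfer).** *Let $g$ be differentiable with thick image. Let $f^*$ be tame and lazy, with $f^*\circ g=PS$. If $f^*$ has SG-OA on $g(\mathcal Z)$, there is an orthogonal matrix $O$ such that the columns of $J_{Og}(z)$ are supported on fixed disjoint sets of pixels. If $f^*$ is clipped, one can take $O=I$.*

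Independent mechanisms therefore transfer to SG only if they are disjoint mechanisms in a rotated pixel basis. The difference between gradients and SG also survives approximation.

**Corollary 3.3 (Stability).** *Let $\mu$ be a probability measure with thick support, and let $\Lambda,\eta>0$. There is $\delta>0$ with the following property. If $f$ is clipped, has $\Lambda$-Lipschitz components, and satisfies*
$$\sum_{j\ne k}\int|\mathrm{SG}(f_j,x)\cdot\mathrm{SG}(f_k,x)|\,d\mu(x)\le\delta,$$
*then $f$ is within $\eta$, in supremum norm, of an encoder whose components read disjoint sets of pixels.*

*In contrast, every clipped encoder with $\Lambda$-Lipschitz components is a uniform limit of clipped encoders with $K\Lambda$-Lipschitz components whose plain gradients have disjoint supports almost everywhere.*

Appendix B.4 proves Corollaries 3.2 and 3.3.

### 3.4 Smoothed orthogonality ensures nonlinear identifiability

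We now replace the matrix $H$ by an arbitrary injective map. Call a function a *monotone ridge* if it equals $\theta(a\cdot x)$ with $a\neq0$ and $\theta:\mathbb R\to\mathbb R$ strictly monotone.

**Theorem 3.2 (Identifiability under SG-OA).** *Let $\mathcal X$ be thick. Call an encoder $\mathbb R^L\to\mathbb R^K$ admissible if it is tame, has nonconstant components, and has SG-OA on $\mathcal X$. For an admissible $f^*$, the following are equivalent.*

1. *At most one component of $f^*$ is a monotone ridge.*
2. *Whenever $f'=h\circ f^*$ is admissible and $h$ is injective on the range of $f^*$, there are a permutation $\pi$ and continuous strictly monotone functions $h_k$ with $f'_{\pi(k)}=h_k\circ f^*_k$.*

*If $f^*$ is clipped, both statements hold.*

**Proof idea.** By Theorem 3.1, both encoders are split. They have the same level sets, which are therefore products with respect to two orthogonal decompositions. Alternating projections show that the decompositions agree, except in directions on which the encoder is injective. Appendix B.5 gives the details.

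In the post-hoc setting, suppose that some injective head turns the given encoder into a split, tame, disentangled encoder satisfying statement 1. Then every injective head with admissible output also disentangles it. This requires neither linear mixing nor minimality of the encoder. Conversely, by Theorem 3.1, a tame disentangled encoder that is not split is never an exact solution.

## 4 Linear de-mixing from three images

Let $A_f(x)\in\mathbb R^{K\times L}$ have the rows $\mathrm{SG}(f_k,x)$, and let $G(x)=A_f(x)A_f(x)^\top$. The encoder $Hf$ has SG-OA exactly when $HG(x)H^\top$ is diagonal on the data. As in [2], this can be solved by linear algebra. The rigidity theorem tells us when the solution exists and when it is unique.

**Theorem 4.1 (Three images suffice).** *Let $f$ be tame with $\det G\not\equiv0$. Draw three images independently from any density on $\mathbb R^L$, and let $G_1,G_2,G_3$ be their Gram matrices. Almost surely these are invertible and the following hold.*

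1. *There is an invertible $M$ with $Mf$ split if and only if $G_1^{-1}G_2$ and $G_1^{-1}G_3$ commute.*
2. *If such an $Mf$ has at most one affine component, then $G_1^{-1}G_2$ has simple eigenvalues, and its eigenvectors are the rows of $M$ up to order and scale.*

*In the situation of part 2, the invertible matrices $H$ for which $Hf$ has SG-OA on a thick set are exactly $H=PSM$. If $Mf$ has two affine components, this uniqueness fails.*

**Proof idea.** The commutation relation is analytic in the three images. In a split encoder, two attribution norms can be proportional only if both are constant, and a constant norm forces an affine component. Appendix B.6 gives the details.

## 5 Discussion and conclusion

**Implications for concept discovery.** A vanishing smoothed loss certifies a global property of the encoder, valid on every input. The resulting concepts belong to the encoder. As Sec. 3.2 shows, they can differ from the generator's components when the disentangled encoder is not split.

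**An ICA perspective.** Linear ICA is identifiable when at most one source is Gaussian [12]. Our results have the same form. Affine concepts play the role of Gaussian sources under linear de-mixing, and monotone ridges play it under nonlinear de-mixing.

**Limitations.** We treat SG as an exact expectation, and Corollary 3.3 gives no explicit rate. Thickness fails for some noiseless datasets, for example those with a constant pixel. We do not know whether Theorem 3.1 holds for all Lipschitz encoders, including unclipped networks with smooth activations. Some growth condition is needed, since $(x_1^2-x_2^2,\,x_1x_2)$ has SG-OA and is not split. The noise also matters. For noise supported in $(-1,1)$, the functions $\max(x-1,0)$ and $\max(-x-1,0)$ have smoothed derivatives with product zero.

**Conclusion.** For ReLU and clipped encoders on thick data, orthogonal SG attributions are equivalent to a fixed orthogonal splitting of the input. With one explicit exception, this splitting determines the concepts under any injective de-mixing.

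## A Additional related work

**Splitting and phase retrieval.** Dependence on orthogonal subspaces is the conclusion sought in the unlinking problem for independent Gaussian polynomials [13]. It also describes equality in Gaussian correlation inequalities for convex functions [14], to which Step 3 of Appendix B.3 is related. Theorem 3.1 assumes neither independence nor convexity. For general $\Sigma$, its hypothesis does not imply independence under the noise. Corollary 3.1 resembles phase retrieval, where Gaussian windows and entire functions are established tools [15].

**Proof techniques.** Lemma B.1 adapts the idea of working with polyhedra modulo those that contain lines [16]. Lemma B.2 is a standard estimate for subharmonic functions, cf. [17]. Passing to dominant growth rates follows the idea of Newton polytope arguments. Appendix B.5 is in the spirit of uniqueness for de Rham decompositions [18]. The fact about constant gradient norms in Appendix B.6 is classical, cf. [19].

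## B Proofs

We write $\Pi_W$ for the orthogonal projection onto $W$, and $\mathbb B$ for closed balls. On $\mathbb C^L$, the dot product is bilinear and $|\cdot|$ is the Hermitian norm.

### B.1 Lemma 3.1 (scope)

(1) Almost everywhere, the Jacobian of a piecewise affine map is determined by the signs of finitely many functions $a\cdot x-b$. If $\tau>0$ and $\tau|b|<1$, such a sign equals that of $\kappa(\tau a\cdot x)-\tau b$. The Jacobian of a clipped encoder is almost everywhere a bounded Borel function of $\mathrm{clip}(x)$, and hence of $\kappa(x_1),\dots,\kappa(x_L)$. For linear combinations, concatenate the lists of vectors $a_i$.

(2) A nonzero entire function has a null zero set in $\mathbb R^L$, which gives the first claim.

For $c\in\mathbb N$, let $\mathcal N_c$ consist of the generators with $\Phi\circ g=0$ for some entire $\Phi$ satisfying $|\Phi(w)|\le ce^{c|w|^2}$ and $\max_{|w|\le1}|\Phi|=1$. By Montel's theorem, $\mathcal N_c$ is closed. The union of these sets consists of the generators whose image is not thick. It thus suffices to show that generators with thick image are dense.

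Put $\gamma_0(s)=s$, and $\gamma_j(s)=e^{-1/s^j}$ for $j\ge1$, with $\gamma_j(0)=0$. We claim that every nonzero entire $\Psi(u_0,\dots,u_j)$ satisfies
$$|\Psi(\gamma_0(s),\dots,\gamma_j(s))|\ge\gamma_j(s)^n$$
for some $n$ and all small $s>0$. This is clear for $j=0$. For the induction step, write $\Psi=u_j^a(\Psi_0+u_j\Psi_1)$, where $\Psi_0\not\equiv0$ does not involve $u_j$. The claim follows because $\gamma_j=o(\gamma_{j-1}^n)$ for every $n$.

For a polynomial map $p$ and $\delta>0$, let $g(z)=p(z)+\delta(\gamma_1(z_1),\dots,\gamma_L(z_1))$. These maps are dense in $C^m$. If $\Phi\circ g=0$, the claim forces $\Psi(s,u)=\Phi(p(s,0,\dots,0)+\delta u)$ to vanish identically. Hence $\Phi\equiv0$. $\square$

### B.2 Two auxiliary lemmas

For a subspace $W$, let $\mathcal S(W)$ be the vector space of $\mathbb R^L$-valued maps (1) with all $a_i\in W$. Its elements depend only on $\Pi_Wx$. Call $\phi\in\mathcal S(W)$ *essential* if there is a constant-coefficient differential operator $\mathcal D$ on $W$ such that $\mathcal D(\phi|_W)$ is a nonzero, compactly supported distribution on $W$. For $W=\{0\}$, this means that $\phi$ is a nonzero constant.

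**Lemma B.1 (Decomposition).** *Every $\phi\in\mathcal S(\mathbb R^L)$ equals almost everywhere a finite sum $\sum_{W\in\mathcal W}\phi_W$, where the subspaces $W$ are distinct and each $\phi_W\in\mathcal S(W)$ is essential.*

*Proof.* Let $W\ne\{0\}$ and $\phi\in\mathcal S(W)$. We show that $\phi$ is essential or is almost everywhere a finite sum of elements of spaces $\mathcal S(W')$ with $W'\subsetneq W$. The lemma then follows by working downwards in dimension, merging terms with the same subspace at each stage.

For each index set $I$ such that $(a_i)_{i\in I}$ does not span $W$, choose a nonzero $e_I\in W$ orthogonal to these vectors. Let $\mathcal D=\prod_I\partial_{e_I}$.

For $x\in W$, let $I(x)=\{i:|a_i\cdot x|\le1\}$. Near $x$, the clamps with $i\notin I(x)$ are constant. If $(a_i)_{i\in I(x)}$ does not span $W$, then $\partial_{e_{I(x)}}\phi=0$ near $x$, so $\mathcal D\phi=0$ there. The remaining points $x$ form a bounded set. Thus $\mathcal D\phi$ has compact support in $W$. If it is nonzero, $\phi$ is essential.

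Suppose $\mathcal D\phi=0$, and list the chosen vectors as $e_1,\dots,e_n$. Integrating along them gives
$$\sum_{J\subset\{1,\dots,n\}}(-1)^{|J|}\,\phi\Big(x+\sum_{j\in J}s_je_j\Big)=0$$
for almost every $x\in W$, simultaneously for all $s\in\mathbb N^n$. For every $\chi\in\mathcal S(W)$ and nonzero $e\in W$, the limit $\lim_{s\to\infty}\chi(x+se)$ exists everywhere and belongs to $\mathcal S(W\cap e^\perp)$. Indeed, each clamp with $a_i\cdot e\ne0$ is eventually constant.

Let $s_1,\dots,s_n$ tend to infinity one after another. The term $J=\emptyset$ remains $\phi$, and every other term ends in some $\mathcal S(W\cap e_j^\perp)$. $\square$

**Lemma B.2 (Logarithmic derivative).** *Let $\Psi$ be entire on $\mathbb C^L$ and $N>0$. Suppose that $|\Psi|\le e^N$ on $\mathbb B(\zeta,r)$ and that $|\Psi|\ge e^{-N}$ somewhere in $\mathbb B(\zeta,r/4)$. Then the mean of $|\nabla\Psi|/|\Psi|$ over $\mathbb B(\zeta,r/4)$ is at most $C_LN/r$.*

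*Proof.* Rescale to $\zeta=0$ and $r=1$. The function $v=N-\log|\Psi|$ is superharmonic and is nonnegative on the unit ball. It satisfies $v(w_0)\le2N$ at some $|w_0|\le1/4$. The mean value inequality on $\mathbb B(w_0,3/4)$ gives $\int_{\mathbb B(0,1/2)}v\le CN$.

Testing against a cutoff function shows that the positive measure $-\Delta v$ has mass at most $CN$ on $\mathbb B(0,1/3)$. Let $p$ be the Newtonian potential of its restriction to that ball, or the logarithmic potential if $L=1$. The kernel and its gradient are locally integrable. So $p$ and $\nabla p$ have $L^1$ norm at most $CN$ on $\mathbb B(0,1/2)$.

The difference $v-p$ is harmonic inside $\mathbb B(0,1/3)$ and has $L^1$ norm at most $CN$. Its gradient is therefore at most $CN$ on $\mathbb B(0,1/4)$. Finally, $|\nabla v|=|\nabla\Psi|/|\Psi|$ almost everywhere. $\square$

### B.3 Theorem 3.1 (rigidity)

Let $T$ denote convolution with the density of $\mathcal N(0,\Sigma)$. The function $F_k=Tf_k$ extends to an entire function, and $\nabla F_k=T\nabla f_k=\mathrm{SG}(f_k,\cdot)$. The Fourier transform of a Gaussian has no zeros, so $T$ is injective on bounded functions. Hence $v\cdot\nabla F_k\equiv0$ if and only if $\partial_vf_k=0$ almost everywhere. This gives
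$$V(f_k)=\operatorname{span}\{\nabla F_k(x):x\in\mathbb R^L\}.\tag{2}$$
Split encoders therefore have SG-OA. For the converse, it suffices to consider two nonconstant components $f_1,f_2$.

**Step 1: growth rates.** By Lemma B.1, write $\nabla f_k=\sum_{W\in\mathcal W_k}\phi_{k,W}$. Let $R_W$ be the pseudoinverse of $\Pi_W\Sigma\Pi_W$. It is positive semidefinite with range $W$. Define
$$q_W(w)=\tfrac12\,w\cdot R_Ww,\qquad q_k(y)=\max_{W\in\mathcal W_k}q_W(y)\quad(y\in\mathbb R^L).$$
The projected noise $\Pi_W\epsilon$ has density $c_We^{-q_W}$ on $W$, so
$$T\phi_{k,W}(w)=c_W\int_W\phi_{k,W}(u)\,e^{-q_W(w-u)}\,du .\tag{3}$$
Since $\operatorname{Re}q_W(x+iy-u)=q_W(x-u)-q_W(y)$, we obtain
$$|T\phi_{k,W}(x+iy)|\le Ce^{q_W(y)}.\tag{4}$$
Summing (4) and integrating along the segment from $0$ to $w=x+iy$ gives
$$|\nabla F_k(w)|\le Ce^{q_k(y)},\qquad |F_k(w)|\le C(1+|w|)e^{q_k(y)}.\tag{5}$$
Thus $\nabla F_1\cdot\nabla F_2$ satisfies the growth bound in Definition 3.2. It vanishes on $\mathcal X$, and hence on all of $\mathbb C^L$.

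**Step 2: the growth rates have orthogonal gradients.** Distinct subspaces give distinct forms $q_W$. So, for almost every unit vector $y_0$, each maximum $q_k(y_0)$ is attained at a unique $W_k\in\mathcal W_k$. Fix such a $y_0$. For large $t$, put
$$\zeta=ity_0,\qquad r=t^{2/3},\qquad \Psi_k(w)=e^{q_{W_k}(w)}F_k(w).$$
All constants below are independent of $t$. We check the hypotheses of Lemma B.2 for each $k$, writing $W=W_k$.

*Upper bound.* For $w=x+iy\in\mathbb B(\zeta,r)$, we have $|y/t-y_0|\le t^{-1/3}$. Hence $q_k(y)=q_W(y)$ once $t$ is large. By (5),
$$|\Psi_k(w)|\le C(1+|w|)e^{q_W(x)}\le e^{Cr^2}.\tag{6}$$

*Lower bound.* Since $\phi_{k,W}$ is essential, there are an operator $\mathcal D$ and a coordinate $l$ for which $\nu=\mathcal D(\phi_{k,W})_l$ is a nonzero compactly supported distribution on $W$. By (3),
$$\mathcal D\partial_lF_k=e^{-q_W}E+\sum_{W'\in\mathcal W_k\setminus\{W\}}\mathcal D\,T(\phi_{k,W'})_l,\tag{7}$$
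where
$$E(w)=c_W\big\langle\nu,\ u\mapsto e^{w\cdot R_Wu-q_W(u)}\big\rangle .$$
Compact support gives $|E(w)|\le Ce^{C|w|}$. Moreover, $E\not\equiv0$, because the Fourier–Laplace transform is injective and $R_W$ is invertible on $W$.

Let $m(\rho)=\log\max_{\mathbb B(\zeta,\rho)}|E|$. Hadamard's three-circles theorem, applied on the complex lines through $\zeta$, shows that $m$ is convex in $\log\rho$. The ball $\mathbb B(\zeta,t+1)$ contains the unit ball, so $m(t+1)\ge-C$. Also $m(2t+2)\le Ct$. With $\vartheta=\log2/\log(2t+2)$, convexity gives
$$-C\le\vartheta\,m(1)+(1-\vartheta)\,Ct .$$
Therefore $m(1)\ge-Ct\log t$.

On $\mathbb B(\zeta,2)$, we have $|e^{-q_W}|=e^{t^2q_W(y_0)+O(t)}$. By (4), Cauchy's estimates, and uniqueness of the maximizer, the sum in (7) is at most $e^{t^2(q_W(y_0)-c)+O(t)}$ in modulus on $\mathbb B(\zeta,1)$, for some $c>0$. At a point of this ball where $|E|$ is maximal, the first term of (7) thus dominates, and
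$$|\mathcal D\partial_lF_k|\ge e^{t^2q_W(y_0)-Ct\log t}.$$
Cauchy's estimates give the same bound, with a larger $C$, for $\max_{\mathbb B(\zeta,2)}|F_k|$. Since $r^2=t^{4/3}$,
$$\max_{\mathbb B(\zeta,2)}|\Psi_k|\ge e^{-Ct\log t}\ge e^{-r^2}.\tag{8}$$

By (6) and (8), Lemma B.2 applies to both $\Psi_1$ and $\Psi_2$ with $N=Cr^2$. Adding the two means, we find a common point $w\in\mathbb B(\zeta,r/4)$ where neither function vanishes and $|\nabla\Psi_k|/|\Psi_k|\le Cr$ for $k=1,2$. At this point,
$$\frac{\nabla F_k}{F_k}=\frac{\nabla\Psi_k}{\Psi_k}-R_{W_k}w=-it\,\nabla q_k(y_0)+O(r).$$
Taking the bilinear product of the two expressions gives
$$0=-t^2\,\nabla q_1(y_0)\cdot\nabla q_2(y_0)+O(t^{5/3}).$$
Let $t\to\infty$. By homogeneity, $\nabla q_1\cdot\nabla q_2=0$ almost everywhere on $\mathbb R^L$.

**Step 3: convexity.** Let $N_k=\sum_{W\in\mathcal W_k}W$. The function $q_k$ is convex and depends only on $\Pi_{N_k}y$. It is at least the average of the forms defining it, so $q_k(y)\ge c|\Pi_{N_k}y|^2$. Hence the positive, locally Lipschitz weight
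$$\omega(y)=\exp\big(-q_1(y)-|\Pi_{N_1^\perp}y|^2\big)$$
and its gradient have Gaussian decay. Moreover, $\Pi_{N_1}\nabla\omega=-\omega\nabla q_1$.

Let $(v_i)$ be an orthonormal basis of $N_1$. By convexity, each $\partial_{v_i}^2q_2$ is a nonnegative measure. Integration by parts gives
$$\sum_i\int\omega\,d(\partial_{v_i}^2q_2)=\int\omega\,\nabla q_1\cdot\nabla q_2\,dy=0.$$
All these measures therefore vanish, and $q_2$ is affine along each $v_i$. Being nonnegative, it is constant along each $v_i$. Thus $q_2=0$ on $N_1$. Since $q_W(y)=0$ only for $y\perp W$, we conclude that $N_1\perp N_2$.

**Step 4: splitting.** The vector $\nabla F_k(x)$ depends only on $\Pi_{N_k}x$. For any $x,x'\in\mathbb R^L$, put $x''=\Pi_{N_1}x+\Pi_{N_2}x'$. Then
$$\nabla F_1(x)\cdot\nabla F_2(x')=\nabla F_1(x'')\cdot\nabla F_2(x'')=0.$$
By (2), $V(f_1)\perp V(f_2)$.

Finally, suppose that $f_k$ is clipped and invariant along $v$, with $v_l\ne0$. If $x$ and $x'$ differ only in pixel $l$, then $\mathrm{clip}(x+sv)=\mathrm{clip}(x'+sv)$ for large $s$. So $f_k(x)=f_k(x')$, and $f_k$ ignores pixel $l$. It follows that $V(f_k)$ is a coordinate subspace. Orthogonal coordinate subspaces use disjoint sets of pixels. $\square$

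### B.4 Corollaries 3.2 and 3.3

**Corollary 3.2.** Reorder and rescale $f^*$ so that $f^*\circ g$ is the identity. Put $b_k=\nabla f_k^*(g(z))\in V(f^*_k)$. The chain rule gives $b_j\cdot\partial_kg=\delta_{jk}$. By laziness and Theorem 3.1, the $b_k$ form an orthogonal basis of the column space of $J_g(z)$. Hence
$$\partial_kg(z)=b_k/|b_k|^2\in V(f_k^*).$$
Choose $O$ to map these mutually orthogonal spaces to coordinate subspaces. In the clipped case, they already are coordinate subspaces. $\square$

**Corollary 3.3.** Suppose that no $\delta$ works. Take counterexamples whose losses tend to zero, normalized by $f(0)=0$. By Arzelà–Ascoli on $[0,1]^L$ and clipping, a subsequence converges uniformly on $\mathbb R^L$ to a clipped encoder. The SG maps converge uniformly too, since they are convolutions with the gradient of the Gaussian density. By continuity, the limit has SG-OA on the support of $\mu$. Theorem 3.1 shows that its components read disjoint pixels, a contradiction.

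For the second claim, cut $[0,1]$ into $nK$ equal intervals and color them cyclically with $K$ colors. Let $s_k(t)$ be $K$ times the length of the part of $(-\infty,t]$ that has color $k$. Then $s_k$ is $K$-Lipschitz and lies within $1/n$ of $\mathrm{clip}(t)$. The clipped functions
$$f_k^{(n)}(x)=f_k\big(s_k(x_1),\dots,s_k(x_L)\big)$$
are $K\Lambda$-Lipschitz and converge uniformly to $f_k$. Almost everywhere, $\partial_lf_k^{(n)}(x)$ vanishes unless $x_l$ has color $k$. $\square$

### B.5 Theorem 3.2 (identifiability)

A clipped function is eventually constant along every ray, so it is not a monotone ridge. It remains to prove the equivalence.

**Statement 2 implies statement 1.** Suppose that two components are monotone ridges with unit directions $a_1,a_2$. By Theorem 3.1, $a_1\perp a_2$. Replace these components by $(a_1+a_2)\cdot x$ and $(a_1-a_2)\cdot x$. The new encoder is tame and split, and has the same level sets as $f^*$. It is therefore admissible and equals $h\circ f^*$ for an injective $h$. Its receptive spaces differ from those of $f^*$, so statement 2 fails.

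**Statement 1 implies statement 2.** Both encoders are split by Theorem 3.1. Put $V_k=V(f_k^*)$ and $V'_j=V(f'_j)$. Write $x\sim x'$ if $f^*(x)=f^*(x')$, or equivalently if $f'(x)=f'(x')$. This relation is closed.

The two encoders are invariant along the same directions, so $\bigoplus_kV_k=\bigoplus_jV'_j$. We work inside this space. Let $\Pi_k,\Pi'_j,\Pi_{kj}$ be the projections onto $V_k$, $V'_j$ and $U_{kj}=V_k\cap V'_j$. The spaces $U_{kj}$ are mutually orthogonal. Their sum $U$ and its complement $U^\perp$ are invariant under all these projections.

**Step 1: an exchange rule.** Each of these projections $\Pi$ satisfies
$$x\sim x+d\ \text{ and }\ \Pi p=\Pi x\quad\Longrightarrow\quad p\sim p+\Pi d.\tag{9}$$
For $\Pi_k$ and $\Pi'_j$, this follows directly from splitting. Consequently, for fixed $p$, the maps $y\mapsto p+\Pi_k(y-p)$ and $y\mapsto p+\Pi'_j(y-p)$ preserve $\sim$. Apply them alternately to the pair $(x,x+d)$. Since $(\Pi_k\Pi'_j)^n\to\Pi_{kj}$ and $\sim$ is closed, we obtain (9) for $\Pi_{kj}$.

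**Step 2: there are no periods in $U^\perp$.** Let
$$\Gamma=\{\gamma\in U^\perp: y\sim y+\gamma\text{ for all }y\}.$$
This is a closed subgroup containing no line, so it is discrete. By (9), it is invariant under every $\Pi_k$ and $\Pi'_j$. A shortest nonzero $\gamma\in\Gamma$ would therefore lie in a single $V_k$ and in a single $V'_j$, and hence in $U$. Thus $\Gamma=\{0\}$.

**Step 3: if $x\sim x+d$, then $d\in U$.** Applying (9) successively with all $\Pi_{kj}$ gives $x\sim x+\Pi_Ud$. After replacing $x$ by $x+\Pi_Ud$, we may assume $d\in U^\perp$, and must show that $d=0$.

Fix $k$ and $j$. For every $p\in x+V_k^\perp$, rule (9) gives first $p\sim p+\Pi_kd$ and then $p\sim p+\Pi'_j\Pi_kd$. For $m\ne k$, the projection $\Pi_mp$ is arbitrary in $V_m$. Another use of (9) gives $\Pi_m\Pi'_j\Pi_kd\in\Gamma=\{0\}$. Hence
$$\Pi'_j\Pi_kd\in V_k\cap V'_j\cap U^\perp=\{0\}.$$
Summing over $j$ and $k$ gives $d=0$.

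**Step 4: if $U_{kj}\ne\{0\}$, then $V_k=V'_j$.** Suppose that the orthogonal complement $B$ of $U_{kj}$ in $V_k$ is nonzero. For $a\in U_{kj}$, consider the interval $I_a=f_k^*(a+B)$.

If $a+b\sim a+b'$ with $b,b'\in B$, then Step 3 gives $b'-b\in\bigoplus_{j'\ne j}U_{kj'}$. Applying (9) to these summands gives $a'+b\sim a'+b'$ for every $a'\in U_{kj}$. So if one $I_a$ were a point, $f_k^*$ would be invariant along $B$. This contradicts $B\subset V_k$. Every $I_a$ thus has positive length.

Likewise, $f_k^*$ is not invariant along $U_{kj}$. For some $b_0\in B$, the continuous function $a\mapsto f_k^*(a+b_0)$ therefore takes uncountably many values. If $I_a$ meets $I_{a'}$, then (9) with $\Pi_{kj}$ gives $f_k^*(a+b_0)=f_k^*(a'+b_0)$. We obtain uncountably many disjoint intervals of positive length, which is impossible.

Hence $U_{kj}=V_k$. By symmetry, $U_{kj}=V'_j$.

**Step 5: matching the components.** Suppose that $V_k$ equals no $V'_j$. Then $V_k\subset U^\perp$ by Step 4, and $f_k^*$ is injective on $V_k$ by Step 3. A continuous injection $V_k\to\mathbb R$ requires $\dim V_k=1$, so $f_k^*$ is a monotone ridge.

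By statement 1, at least $K-1$ of the spaces $V_k$ occur among the $V'_j$. Taking orthogonal complements matches the last one as well. Write $V_k=V'_{\pi(k)}$.

Restricting $\sim$ to $V_k$ shows that $f_k^*$ and $f'_{\pi(k)}$ have the same level sets. Thus $f'_{\pi(k)}=h_k\circ f_k^*$ with $h_k$ injective. Every compact interval in the range of $f_k^*$ is covered by the image of a compact segment. On that segment, $f_k^*$ is a quotient map onto its image. So $h_k$ is continuous, and hence strictly monotone. $\square$

### B.6 Theorem 4.1 (three images)

The matrix $G$ is real analytic and $\det G\not\equiv0$, so it is invertible almost everywhere.

(1) If $Mf$ is split, then $\Lambda(x)=MG(x)M^\top$ is diagonal. Writing $\Lambda_n=MG_nM^\top$, we have
$$G_1^{-1}G_n=M^\top\Lambda_1^{-1}\Lambda_nM^{-\top}.\tag{10}$$
These matrices commute.

Conversely, commutation means that the analytic function
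$$G(x')\operatorname{adj}(G(x))\,G(x'')-G(x'')\operatorname{adj}(G(x))\,G(x')$$
vanishes at the sampled triple. If this has positive probability, the function vanishes identically. Fix $x$ with $G(x)$ invertible. The symmetric matrices $G(x)^{-1/2}G(x')G(x)^{-1/2}$, for $x'\in\mathbb R^L$, then commute and have a common orthonormal eigenbasis. So some invertible $M$ makes $MG(x')M^\top$ diagonal everywhere. By Theorem 3.1, $Mf$ is split.

(2) Let $F_k=T(Mf)_k$. The diagonal entries of $\Lambda$ are the nonzero analytic functions $\lambda_k=|\nabla F_k|^2$. Suppose that two eigenvalues in (10), for $n=2$, coincide with positive probability. By analyticity, $\lambda_j=c\lambda_k$ for some $j\ne k$ and $c>0$. These functions depend on orthogonal subspaces, so both are constant.

A smooth function $F$ on $\mathbb R^L$ with constant nonzero gradient norm is affine. To see this, normalize $|\nabla F|=1$. Then $\nabla^2F\,\nabla F=0$, so the gradient curves are straight lines. With $v=\nabla F(0)$, we get $F(sv)=F(0)+s$ for all real $s$. Since $F$ is 1-Lipschitz,
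$$s-|y-sv|\le F(y)-F(0)\le|y+sv|-s .$$
Letting $s\to\infty$ gives $F(y)=F(0)+v\cdot y$.

Thus $F_j$ and $F_k$ are affine. Injectivity of $T$, applied to their gradients, shows that $(Mf)_j$ and $(Mf)_k$ are affine too. This contradicts the hypothesis. The eigenvalues are therefore almost surely simple, and (10) identifies the eigenvectors as the rows of $M$.

If $H$ is invertible and $Hf$ has SG-OA on a thick set, then $Hf$ is split. So (10) also holds for $H$, and simplicity of the eigenvalues gives $H=PSM$. Finally, if two components of $Mf$ are affine, scale their orthogonal gradients to equal length. Every rotation of this pair gives another split encoder, so uniqueness fails. $\square$
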